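# A sharp threshold for restoring the algebraic connectivity of layered path graphs by node deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a failure lowers the algebraic connectivity of a layered path graph, deleting further nodes can restore it. Under a condition on the upper neighbors of adjacent nodes, a theorem of Yoshise and Yamamoto gives the cheapest repair for the target value 1: repeatedly delete every follower that has no neighbor in the layer above. We determine how far this result extends. Under the same condition, the rule is optimal for every target $\tau\in[\gamma,1]$, where $\gamma\approx0.8746$ solves the Bessel equation $J'_{2-\gamma}(2)=0$. For every fixed $\tau\in(0,\gamma)$, the least number of deletions in an $N$-node graph is NP-hard to approximate within $N^{1-\varepsilon}$, even after a single failure in a graph with four layers. For algebraic $\tau$, and assuming $\mathrm P\ne\mathrm{NP}$, we also characterize the largest connectivity that a polynomial-time algorithm can guarantee with no more deletions than the optimum for $\tau$. One pass through the layers attains it.

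## I. Introduction

The algebraic connectivity $\lambda_2$ of a network [4] sets the asymptotic rate of linear consensus [10]. Yoshise and Yamamoto [14] studied it for *layered path graphs*, a model of robot formations in which information passes down from a leader through rows of followers. Call a follower an *orphan* if it has no neighbor in the row above. They proved that $\lambda_2\le1$ and that, under condition $(\mathrm C_1)$ below, equality holds exactly when there is no orphan.

Their examples show that a damaged formation can gain from losing more robots. In their triangular formation one deletion lowers $\lambda_2$ to $0.5272$, and a second brings it back to $1$. This suggests the *repair problem*: delete as few followers as possible so that $\lambda_2\ge\tau$. For $\tau=1$ their theorem solves it, since the orphans must be removed, then the nodes orphaned by that removal, and so on. Such a cascade can consume most of the formation. It is therefore natural to accept a lower target and to ask for a comparable rule.

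For general undirected networks, Watanabe and Masuda [13] proposed heuristics for raising $\lambda_2$ by node removal, and Masuda, Fujie and Murota [8] used semidefinite programming. Maximizing $\lambda_2$ by adding edges is NP-hard [9]. The theorem of Lewis and Yannakakis on node-deletion problems [7] does not apply, because the property $\lambda_2\ge\tau$ is not hereditary. Expander pruning [12] restores expansion by deleting nodes, up to a constant factor. None of these results determines the targets at which repair is tractable, or the loss that an efficient repair must accept.

### Contribution

We answer both questions for layered path graphs, using the notion of a *covered word* and an associated function $\beta_1(\tau)$. Under $(\mathrm C_1)$ we prove the following.

- A pruning procedure reaches connectivity at least $\beta_1(\tau)$ and deletes no more nodes than an optimal repair for $\tau$. It runs in polynomial time for each fixed algebraic $\tau$.
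- Reaching any fixed $\sigma$ with $\beta_1(\tau)<\sigma\le\tau$ is NP-hard, even with $N^{1-\varepsilon}$ times as many deletions.
- We have $\beta_1(\tau)=1$ for $\gamma\le\tau\le1$, and $\tau/2\le\beta_1(\tau)<\tau$ for every $0<\tau<\gamma$. We compute $\beta_1$ exactly at infinitely many targets below $\gamma$, and show that $\tau-\beta_1(\tau)=\Theta(\tau^{3/2})$ as $\tau\to0$.

The hypotheses of [14] are also needed for tractability. If the constant $1$ in $(\mathrm C_1)$ is raised to $2$, or if the layers may be arbitrary undirected graphs, then repair is NP-hard already at $\tau=1$.

### Paper organization

Section II fixes notation and recalls the results we use. Section III develops the algorithm, the reduction and the spectral estimates, and combines them in Theorem 15. Section IV gives examples, and Section V closes with open questions.

## II. Preliminaries

We write $\#S$ for the size of a set $S$, and $[k]=\{1,\dots,k\}$.

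A *layered graph* $G$ consists here of undirected graphs $G_1,\dots,G_m$, its *layers*, together with directed edges from each layer to the next. The first layer is a single node, the *leader*, and all other nodes are *followers*. In a *layered path graph* every component of every layer is a path, possibly with one node.

The *parents* of $v$ are its in-neighbors in the preceding layer. They form the set $N^\downarrow(v)$, and $d^\downarrow(v)=\#N^\downarrow(v)$ is the *from-above degree*. For an integer $K\ge1$ we consider the condition
$$\#\bigl(N^\downarrow(v)\setminus N^\downarrow(v')\bigr)\le K\quad\text{for all adjacent }v,v'\text{ in the same layer.}\tag{$\mathrm C_K$}$$
It is preserved when followers are deleted, and it implies $|d^\downarrow(v)-d^\downarrow(v')|\le K$ for such pairs.

The in-degree Laplacian of $G$ is block triangular with symmetric diagonal blocks, so its spectrum is real. Its second smallest eigenvalue is denoted by $\lambda_2(G)$. If only the leader is present, we set $\lambda_2(G)=1$.

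For an undirected graph $H$ and $f:V(H)\to\mathbb Z_{\ge0}$, let $\mu(H,f)$ be the smallest eigenvalue of $A=L_H+\operatorname{diag}f$. This is the algebraic connectivity of the *cone* of [14]. The quadratic form of $A$ is
$$Q(y)=\sum_{\{u,v\}\in E(H)}(y_u-y_v)^2+\sum_v f(v)y_v^2 .$$
Hence $\mu(H,f)$ is nondecreasing in $f$ and is at least $\min f$.

**Fact 1** ([14, Proposition 5 and Theorem 6]). *If a layered graph $G$ has a follower, then $\lambda_2(G)$ is the minimum of $\mu(P,d^\downarrow)$ over the components $P$ of the layers $G_2,\dots,G_m$.*

**Fact 2** ([14, Proposition 11 and Theorem 12]). *Every layered path graph has $\lambda_2\le1$. Under $(\mathrm C_1)$, equality holds if and only if there is no orphan.*

**Fact 3** (Perron–Frobenius; see [6, Chapter 8]). *If $H$ is connected, the eigenspace of $\mu(H,f)$ is spanned by a positive vector. Consequently, if $y>0$ and $Ay\ge xy$ entrywise, then $\mu(H,f)\ge x$.*

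## III. Results

We first describe the pruning procedure, and then show that any obstacle to its success makes repair NP-hard. The remaining task is to find the targets at which such obstacles exist. Throughout, $0<\tau\le1$.

### A. Safe sets and covered words

**Definition 4** (Safe set). A set $U\subseteq V(G)$ containing the leader is *$\tau$-safe* if the induced subgraph satisfies $\lambda_2(G[U])\ge\tau$. The least number of nodes omitted by a $\tau$-safe set is $\operatorname{opt}_\tau(G)$.

We identify a path carrying a map $f$ with the *word* $w=(w_1,\dots,w_n)$ of its values, and write $\mu(w)$. A word is *$K$-Lipschitz* if consecutive letters differ by at most $K$. A *window* is a block of consecutive letters, regarded as a word in its own right. The edges leaving a window are therefore dropped from its Laplacian, as they are when the surrounding nodes are deleted.

**Definition 5** (Covered word). A word is *$\tau$-covered* if each of its positions lies in a window $W$ with $\mu(W)\ge\tau$. Let
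$$\beta_K(\tau)=\inf\{\mu(w)\mid w\text{ is nonempty, }K\text{-Lipschitz and }\tau\text{-covered}\}.$$

A positive letter is itself a window with $\mu\ge1$, so only the zeros need to be covered. The word $(1)$ shows that $\beta_K(\tau)\le1$. The function $\beta_K(\tau)$ is nondecreasing in $\tau$ and nonincreasing in $K$.

### B. Repair by pruning

*Pruning* keeps the leader and processes the other layers from the top. In the current layer, let $f(v)$ be the number of parents of $v$ that have been kept. The node $v$ is kept if and only if it lies on a subpath $P$ of its layer with $\mu(P,f)\ge\tau$.

**Proposition 6.** *Let $G$ be a layered path graph satisfying $(\mathrm C_K)$. The set $U^*$ kept by pruning contains every $\tau$-safe set, and*
$$\lambda_2(G[U^*])\ge\beta_K(\tau)\ge\tau/2 .$$
*For fixed algebraic $\tau$, pruning takes polynomial time.*

*Proof.* Let $U$ be $\tau$-safe, and suppose that $U^*$ contains the part of $U$ in layer $i-1$. On each component $P$ of layer $i$ of $G[U]$, the from-above degrees in $G[U]$ are at most $f$. Fact 1 and monotonicity give $\mu(P,f)\ge\tau$, so $P$ is kept. By induction, $U\subseteq U^*$.

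Every subpath with $\mu(P,f)\ge\tau$ is kept in full. Hence every component of a follower layer of $G[U^*]$ carries a $K$-Lipschitz $\tau$-covered word. Fact 1 gives the first inequality.

For the second, take an inclusion-minimal cover of a $\tau$-covered word by windows with $\mu\ge\tau$. Among three intervals with a common point, one lies in the union of the other two. Thus each position and each edge belongs to at most two windows of the cover, and
$$2Q(y)\ge\sum_WQ_W(y|_W)\ge\tau\|y\|^2 .$$

Finally, on $N$ nodes pruning tests $O(N^2)$ matrices $A-\tau I$ for positive semidefiniteness. Each test is an exact elimination in the fixed number field $\mathbb Q(\tau)$. ∎

### C. Hardness of repair

A covered word with small $\mu$ imposes only a weak constraint: any one of its $k$ nodes can be kept, but not all $k$ together. The next lemma shows that this suffices for hardness. It concerns a promise satisfiability problem of the kind studied in [1], [2]. The proof uses the classical idea of amplifying a gap by composition, as in [5].

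**Lemma 7.** *Fix $k\ge2$ and let $q=\lceil\log_2k\rceil$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a set $\Gamma$ and a family $\mathcal F$ of nonempty subsets of $\Gamma\times[k]$, each of size at most $3^q$, with the following properties.*

1. *If $\varphi$ is satisfiable, there is a map $j:\Gamma\to[k]$ such that $\{(g,j(g))\mid g\in\Gamma\}$ meets every member of $\mathcal F$.*
2. *If $\varphi$ is unsatisfiable, every set that meets all members of $\mathcal F$ contains $\{g\}\times[k]$ for some $g\in\Gamma$.*

*Proof.* Let $\Lambda$ consist of the variables of $\varphi$ and their negations. Two distinct strings in $\Lambda^q$ *clash* if they carry complementary literals at the first position where they differ. Let $\Gamma$ be the set of $k$-tuples $g=(g_1,\dots,g_k)$ of pairwise clashing strings. The $2^q$ strings obtained from a given string by changing signs clash pairwise, so every string occurs in some $g$.

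Introduce a Boolean variable $z_{g,j}$ for each $(g,j)\in\Gamma\times[k]$. For strings $a$ of length at most $q$, define monotone formulas by
$$\Phi_a=\bigwedge_{(g,j):\,g_j=a}z_{g,j}\quad(|a|=q),\qquad\Phi_a=\bigwedge_{C\in\varphi}\ \bigvee_{\ell\in C}\Phi_{a\ell}\quad(|a|<q),$$
where $C$ runs over the clauses of $\varphi$. Expand $\Phi_\emptyset$ into conjunctive normal form by distributivity, and let $\mathcal F$ be its family of clauses.

Suppose that the formulas of one level have at most $M$ clauses. Those of the next level then have at most $\#\varphi\cdot M^3$ clauses, of at most three times the width. Since $q$ is fixed, the construction is polynomial and the width is at most $3^q$.

*Property 1.* Let $T$ be the set of true literals of a satisfying assignment. No two strings in $T^q$ clash, so each $g$ has at most one coordinate in $T^q$. Let $j(g)$ be that coordinate, or an arbitrary one if there is none, and make the variables $z_{g,j(g)}$ true. Then $\Phi_a$ holds for all $a\in T^q$. Since $T$ meets every clause of $\varphi$, downward induction gives $\Phi_a$ for all shorter strings over $T$, including the empty one.

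*Property 2.* Fix an assignment satisfying $\Phi_\emptyset$. We claim that if $\Phi_a$ holds and $|a|=q-s$, then $a$ has $2^s$ pairwise clashing extensions $b\in\Lambda^q$ for which $\Phi_b$ holds.

This is clear for $s=0$. For $s>0$, the set of literals $\ell$ for which $\Phi_{a\ell}$ holds meets every clause of $\varphi$. As $\varphi$ is unsatisfiable, this set contains a complementary pair $\ell,\neg\ell$. Every extension of $a\ell$ clashes with every extension of $a\neg\ell$, so induction proves the claim.

For $s=q$, any $k$ of these strings form a tuple $g\in\Gamma$. Each $\Phi_{g_j}$ holds, so each $z_{g,j}$ is true. ∎

**Proposition 8.** *Fix $0<\sigma\le\tau$ and $0<\varepsilon<1$. Let $H$ be a fixed connected graph, and let $f:V(H)\to\mathbb Z_{\ge0}$ change by at most $K$ along each edge. Suppose that $\mu(H,f)<\sigma$, and that each node $j$ lies in a connected induced subgraph $H_j$ with $\mu(H_j,f)\ge\tau$.*

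*Then it is NP-hard to find a $\sigma$-safe set omitting at most $N^{1-\varepsilon}\operatorname{opt}_\tau(G)$ nodes of an $N$-node layered graph $G$. This holds even if $G$ is obtained by deleting one node from a graph that*

- *has four layers, whose components are single nodes or copies of $H$;*
- *satisfies $(\mathrm C_K)$ and has from-above degrees bounded in terms of $H$ and $f$;*
- *has no orphan, and has $\lambda_2=1$.*

*Proof.* Write $V(H)=[k]$ and $D=\max f$. The hypotheses force $k\ge2$. Given $\varphi$, take $\Gamma$ and $\mathcal F$ from Lemma 7, and put
$$b=k\,\#\Gamma,\qquad n_0=1+D+b+\#\mathcal F,\qquad M=(n_0b)^{\lceil1/\varepsilon\rceil}+1 .$$
Place three layers below the leader.

- Layer 2 consists of pairwise nonadjacent nodes $p_0,\dots,p_D$, each with the leader as its parent.
- Layer 3 has a copy $\{g\}\times[k]$ of $H$ for every $g\in\Gamma$. The parents of $(g,j)$ are $p_0,\dots,p_{f(j)}$.
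- Layer 4 has no internal edges. For every $C\in\mathcal F$ it contains $M$ nodes with parent set $C$.

The parent sets in layer 3 are nested, so $(\mathrm C_K)$ holds. The from-above degrees of followers lie between $1$ and $\max(D+1,3^q)$, and Fact 1 gives $\lambda_2=1$. Delete $p_0$ to obtain $G$. Now $d^\downarrow(g,j)=f(j)$. Moreover $N\le n_0M$, so that $N^{1-\varepsilon}b<M$.

If $\varphi$ is satisfiable, keep only $H_{j(g)}$ in the copy indexed by $g$, and keep all other layers in full. By property 1, every node of layer 4 retains a parent. This set is $\tau$-safe by Fact 1, so $\operatorname{opt}_\tau(G)\le b$.

If $\varphi$ is unsatisfiable, let $U$ be $\sigma$-safe. It cannot contain a whole copy of $H$, because that copy would have from-above degrees at most $f$, and hence $\mu<\sigma$. By property 2, $U$ misses some $C\in\mathcal F$. Any of the $M$ nodes of layer 4 with parent set $C$ would form a component with $\mu=0$. Thus $U$ omits all of them.

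A set with the stated guarantee therefore omits fewer than $M$ nodes if and only if $\varphi$ is satisfiable. ∎

### D. Algebraic connectivity of covered words

Our upper bounds on $\beta_K$ come from periodic sequences.

**Lemma 9.** *Let $(w_i)_{i\in\mathbb Z}$ be a periodic $K$-Lipschitz sequence of nonnegative integers in which every zero lies in a finite window with $\mu\ge\tau$. Suppose that a positive sequence $y$ with the same period satisfies*
$$(w_i+2-x)y_i\le y_{i-1}+y_{i+1}\qquad\text{for all }i.$$
*Then $\beta_K(\tau)\le x$. If one of these inequalities is strict, then $\beta_K(\tau)<x$.*

*Proof.* Let $p$ be the period. Choose a window with $\mu\ge\tau$ around each position, periodically. The windows chosen for the positions $1,\dots,np$ unite to a $\tau$-covered word of length $np+O(1)$. On this word,
$$Q(y)-x\|y\|^2=n\sum_{i=1}^py_i\bigl((w_i+2-x)y_i-y_{i-1}-y_{i+1}\bigr)+O(1).$$
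Divide by $\|y\|^2=n\sum_{i=1}^py_i^2+O(1)$ and let $n\to\infty$. ∎

For $k\ge1$, let $\theta_k$ be the root in $(0,\pi/(k+1))$ of
$$2\sin\theta\,\tan\frac{(k+1)\theta}2=1.\tag{1}$$
It is unique, since the left side increases from $0$ to $\infty$. That side is at least $2\sin\theta\tan\theta$, so $\theta_k<\pi/3$. Put
$$\alpha_k=2-2\cos\frac{\pi}{k+3},\qquad\delta_k=2-2\cos\theta_k<1 .$$

**Proposition 10.** *For every $k\ge1$ we have $\beta_1(\alpha_k)=\delta_k$.*

*Proof.* *Upper bound.* Repeat periodically the word $(1,0^k)$, where $0^k$ stands for $k$ zeros, and place a letter $1$ at position $0$. Every zero lies in a window $(1,0^k,1)$. The matrix of this window has order $k+2$ and constant diagonal $2$, so its smallest eigenvalue is $\alpha_k$.

Extend $y_i=\cos\bigl((i-\frac{k+1}2)\theta_k\bigr)$, $0\le i\le k+1$, with period $k+1$. For $x=\delta_k$ it satisfies the inequalities of Lemma 9 with equality at the zeros. At position $0$, the equation $(3-\delta_k)y_0=2y_1$ is equivalent to (1). Hence $\beta_1(\alpha_k)\le\delta_k$.

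*Runs of zeros are short.* Let $w$ be $1$-Lipschitz and $\alpha_k$-covered. It has a positive letter, since a word of zeros has $\mu=0$. Define the *effective length* of a maximal run of zeros as its length, doubled if the run contains an end of $w$. We claim that no effective length exceeds $k$.

Suppose that one does, and let $c=\lceil k/2\rceil+1$. If the run is interior, number the positions so that $1,\dots,k+1$ belong to it. Otherwise we may assume that the run begins $w$, and we give its first position the index $c$. It then contains $c,\dots,k+1$. In both cases $w$ contains position $c$, its letters at positions in $[1,k+1]$ are $0$, and its letters at $0$ and $k+2$, if present, are at most $1$.

Set $u_i=\sin\frac{(i+1/2)\pi}{k+3}$ for $0\le i\le k+2$, and $u_i=0$ for all other $i$. Then
$$(2-\alpha_k)u_i=u_{i-1}+u_{i+1}\ \ (1\le i\le k+1),\qquad(3-\alpha_k)u_i=u_{i-1}+u_{i+1}\ \ (i=0,\,k+2).$$
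The sequence $u$ is nondecreasing up to $c$, and strictly decreasing from $c$ to $k+3$.

Take a window $W$ containing $c$ with $\mu(W)\ge\alpha_k$. At each $i\in W$ with $u_i>0$,
$$\bigl((A_W-\alpha_kI)u|_W\bigr)_i\le-\sum_{j\notin W,\ |j-i|=1}(u_i-u_j)\le0 .\tag{2}$$
Thus the Rayleigh quotient of $u|_W$ is at most $\alpha_k$. It follows that $\mu(W)=\alpha_k$ and that $u|_W$ is an eigenvector. By Fact 3 it is positive, so $W\subseteq[0,k+2]$. But then (2) is strictly negative at the right end of $W$. This contradiction proves the claim.

*Lower bound.* Put $y=1$ at the positive letters of $w$. On an interior run of length $j\le k$, put
$$y_i=\frac{\cos\bigl((i-\frac{j+1}2)\theta_k\bigr)}{\cos\bigl(\frac{j+1}2\theta_k\bigr)},\qquad i=1,\dots,j .$$
On an end run of effective length $j$, use the half of this symmetric profile that adjoins the positive letter. Then $y>0$, and $(Ay)_i=\delta_ky_i$ at every zero.

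By (1), the value of $y$ at a zero next to a positive letter is
$$\cos\theta_k+\sin\theta_k\tan\frac{(j+1)\theta_k}2\le\cos\theta_k+\frac12=\frac{3-\delta_k}2 .$$
The value $1$ obeys the same bound. At a positive letter, therefore,
$$(Ay)_i\ge1+2\Bigl(1-\frac{3-\delta_k}2\Bigr)=\delta_k .$$
Fact 3 gives $\mu(w)\ge\delta_k$. ∎

For larger targets we use continued fractions. Let $t\in[1,2]$ and $z\in[0,1]$, and let $a=(a_1,\dots,a_n)$ be a word of positive letters, with reverse $\bar a$. Define
$$R_t(\emptyset;z)=z,\qquad R_t(a;z)=\frac1{t+a_1-R_t(a_2,\dots,a_n;z)},\qquad F_t(a)=R_t(a;1).$$
Every denominator is at least $1$. Hence $R_t(a;z)$ lies in $[0,1]$, increases strictly with $z$, and does not increase with $t$. In particular, for a concatenation $ab$ of words with positive letters,
$$F_t(ab)=R_t(a;F_t(b))\le F_t(a).\tag{3}$$

**Lemma 11.** *Let $a,b$ be possibly empty words of positive letters, let $x\in[0,1]$, and put $t=2-x$. Then $\mu(\bar b,0,a)-x$ has the same sign as $t-F_t(a)-F_t(b)$.*

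*Proof.* Apply symmetric elimination to $A-xI$ from both ends towards the zero. The pivots are the positive denominators of the two continued fractions, followed by $t-F_t(a)-F_t(b)$. An empty arm lowers the degree of the zero by one, in agreement with $F_t(\emptyset)=1$. Sylvester's law of inertia gives the claim. ∎

For $h\ge1$ put
$$r_h(t)=F_t(1,2,\dots,h),\qquad\gamma_h=\mu(h,\dots,2,1,0,1,2,\dots,h).$$
Since $r_h(2)\le\frac12<r_h(1)$, Lemma 11 shows that $0<\gamma_h<1$ and that $t=2-\gamma_h$ solves $t=2r_h(t)$. Also $r_{h+1}(t)=R_t(1,\dots,h;\frac1{t+h})<r_h(t)$, so $\gamma_h$ increases strictly with $h$. Define
$$\gamma=\lim_{h\to\infty}\gamma_h .$$

The map $z\mapsto1/(t+j-z)$ has Lipschitz constant at most $j^{-2}$ on $[0,1]$. Hence $r_h$ converges uniformly, with error at most $(h!)^{-2}$, to
$$\rho(t)=\cfrac1{t+1-\cfrac1{t+2-\cdots}}=\frac{J_{t+1}(2)}{J_t(2)} .$$
The last equality is the classical continued fraction for Bessel functions [11, §10.10]. Thus $2-\gamma$ is the unique root in $[1,2]$ of the strictly increasing function $t-2\rho(t)$. Since $2J_t'(2)=tJ_t(2)-2J_{t+1}(2)$, we obtain
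$$J'_{2-\gamma}(2)=0,\qquad\gamma\approx0.8746 .$$
The appearance of Bessel functions for the lattice potential $|i|$ is well known; see, e.g., [3].

**Lemma 12.** *Every $1$-Lipschitz word $w$ containing a zero has $\mu(w)<\gamma$.*

*Proof.* Each letter is at most its distance from the zero. So $w$ is bounded entrywise by a word $w'=(l,\dots,1,0,1,\dots,l')$ with $l,l'\ge0$. Take $h\ge\max(l,l',1)$. By (3), both arms of $w'$ have $F_t\ge r_h(t)$. Lemma 11 at $x=\gamma_h$ gives $\mu(w)\le\mu(w')\le\gamma_h<\gamma$. ∎

Below $\gamma$ we let neighboring zeros share the letters between them. For a possibly empty palindrome $B$ of positive letters, define
$$\tilde F_t(B)=\begin{cases}R_t(a;1)&\text{if }B=(a,\bar a),\\[2pt]R_t\bigl(a;\frac2{t+c}\bigr)&\text{if }B=(a,c,\bar a)\text{ with a central letter }c.\end{cases}$$
This quantity also does not increase with $t$.

**Lemma 13.** *Let $B,B'$ be such palindromes, and suppose that the periodic repetition $w$ of $(0,B,0,B')$ is $K$-Lipschitz. If $t=2-\tau$ satisfies*
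$$F_t(B)+F_t(B')\le t<\tilde F_t(B)+\tilde F_t(B'),\tag{4}$$
*then $\beta_K(\tau)<\tau$.*

*Proof.* Every zero lies in a window $(B,0,B')$ or $(B',0,B)$. These have $\mu\ge\tau$ by Lemma 11 and the first inequality.

Set $y=1$ at the zeros. Write $\tilde F_t(B)=R_t(a;z)$ as in its definition, with $a=(a_1,\dots,a_n)$. Starting from the zero before $B$, define $y$ on the first half of $B$ by the ratios $y_i/y_{i-1}=R_t(a_i,\dots,a_n;z)$. Give the central letter, if there is one, the value $zy_n$. Complete $y$ on $B$ by symmetry, and treat $B'$ in the same way.

The recursion for $R_t$ gives $(w_i+t)y_i=y_{i-1}+y_{i+1}$ at every positive letter. The two neighbors of a zero carry the values $\tilde F_t(B)$ and $\tilde F_t(B')$, whose sum exceeds $t$. Lemma 9 with $x=\tau$ gives $\beta_K(\tau)<\tau$. ∎

**Theorem 14.** *The following statements hold.*

1. *If $\gamma\le\tau\le1$, then $\beta_1(\tau)=1$.*
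2. *If $\tau<\gamma$ or $K\ge2$, then $\beta_K(\tau)<\tau$.*
3. *As $\tau\to0$, we have $\tau-\beta_1(\tau)=\Theta(\tau^{3/2})$.*

*Proof.* *Statement 1.* By Lemma 12, a $1$-Lipschitz $\tau$-covered word has no zero, so it has $\mu\ge1$.

*Statement 2.* Since $\beta_K\le\beta_1$, it suffices to take $K=1$ when $\tau<\gamma$. We distinguish four ranges and write $t=2-\tau$.

*(i) $0<\tau\le\alpha_2$.* Choose $k\ge2$ with $\alpha_{k+1}<\tau\le\alpha_k$. At $\theta=\pi/(k+4)\le\pi/6$, put $c=2\cos\theta\ge\sqrt3$. The left side of (1) equals
$$2\sin\theta\cot\frac{3\theta}2=\frac{c^2+c-2}{c+1}\ge1 .$$
Hence $\theta_k\le\pi/(k+4)$. Proposition 10 and monotonicity now give
$$\delta_{k+1}\le\beta_1(\tau)\le\delta_k\le\alpha_{k+1}<\tau.\tag{5}$$

*(ii) $\alpha_2<\tau\le\gamma_2$.* Here $2-\gamma_2\le t<\phi$, where $\phi=(1+\sqrt5)/2$. Both sums in (4) are nonincreasing in $t$. So (4) holds on an interval $[t_-,t_+)$ provided that its left sum at $t_-$ is at most $t_-$, and its right sum at $t_+$ is at least $t_+$.

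We have $F_t(\emptyset)=\tilde F_t(\emptyset)=1$ and, omitting commas in words,
$$F_t(1)=\frac1t,\quad F_t(11)=\frac t{t^2+t-1},\quad F_t(111)=\frac1{t+1-F_t(11)},\quad F_t(121)=\frac1{t+1-\frac t{t^2+2t-1}},$$
$$\tilde F_t(1)=\frac2{t+1},\quad\tilde F_t(11)=\frac1t,\quad\tilde F_t(111)=\frac1{t+1-\frac2{t+1}},\quad\tilde F_t(121)=\frac1{t+1-\frac2{t+2}} .$$
Substitution gives the following exact values.

| $B$ | $B'$ | $t_-$ | left sum at $t_-$ | $t_+$ | right sum at $t_+$ |
|---|---|---|---|---|---|
| $11$ | $\emptyset$ | $\frac{31}{20}$ | $\frac{1801}{1181}$ | $\phi$ | $\phi$ |
| $1$ | $1$ | $\sqrt2$ | $\sqrt2$ | $\frac{31}{20}$ | $\frac{80}{51}$ |
| $11$ | $11$ | $\frac43$ | $\frac{24}{19}$ | $\sqrt2$ | $\sqrt2$ |
| $111$ | $111$ | $\frac97$ | $\frac{1330}{1079}$ | $\frac43$ | $\frac{42}{31}$ |
| $111$ | $121$ | $\frac{11}9$ | $\frac{1251}{1889}+\frac{2142}{3869}<1.22$ | $\frac97$ | $\frac{56}{79}+\frac{161}{270}>1.3$ |
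| $121$ | $121$ | $2-\gamma_2$ | at most $2r_2(t_-)=t_-$, by (3) | $\frac{11}9$ | $\frac{261}{209}$ |

Every row passes both tests and defines a $1$-Lipschitz sequence. The six intervals cover the range, so Lemma 13 applies.

*(iii) $\gamma_2<\tau<\gamma$.* Choose $h\ge2$ with $\gamma_h<\tau\le\gamma_{h+1}$. By Lemma 11, $2r_{h+1}(t)\le t<2r_h(t)$. Put
$$a=(1,\dots,h),\qquad B_0=(a,\bar a),\qquad B_1=(a,h+1,\bar a).$$
Then $t<2\tilde F_t(B_0)$, and $2F_t(B_1)\le t$ by (3). Since $t+h\ge3$, we also have
$$F_t(B_0)\le F_t(a,h)=R_t\Bigl(a;\frac1{t+h-1}\Bigr)\le R_t\Bigl(a;\frac2{t+h+1}\Bigr)=\tilde F_t(B_1).$$
If $2F_t(B_0)\le t$, then (4) holds with $B=B'=B_0$. Otherwise $t<2F_t(B_0)\le2\tilde F_t(B_1)$, and (4) holds with $B=B'=B_1$.

*(iv) $\gamma\le\tau\le1$ and $K\ge2$.* Take $B=B'=(2)$. Condition (4) reads $\frac2{t+1}\le t<\frac4{t+2}$, which holds for $1\le t<\sqrt5-1$. This interval contains $[1,2-\gamma]$.

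*Statement 3.* Equation (1) gives
$$\frac\pi{\theta_k}=k+1+\frac{2\arctan(2\sin\theta_k)}{\theta_k}=k+5+o(1).$$
Therefore $\alpha_{k+1}-\delta_k\sim2\pi^2/k^3$ and $\alpha_k-\delta_{k+1}\sim6\pi^2/k^3$. By (5), the difference $\tau-\beta_1(\tau)$ lies between these two quantities, while $\tau\sim\pi^2/k^2$. ∎

### E. Repair of layered path graphs

The preceding results combine into our main theorem.

**Theorem 15.** *Fix $K\ge1$, $0<\sigma\le\tau\le1$ and $0<\varepsilon<1$. Consider layered path graphs $G$ with $N$ nodes that satisfy $(\mathrm C_K)$.*

*(a) If $\sigma\le\beta_K(\tau)$, pruning finds a $\sigma$-safe set omitting at most $\operatorname{opt}_\tau(G)$ nodes. It takes polynomial time if $\tau$ is algebraic.*

*(b) If $\sigma>\beta_K(\tau)$, it is NP-hard to find a $\sigma$-safe set omitting at most $N^{1-\varepsilon}\operatorname{opt}_\tau(G)$ nodes. This remains true if $G$ results from one deletion in a four-layer graph with $\lambda_2=1$, no orphan, and from-above degrees bounded in terms of $K,\sigma,\tau$.*

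*(c) For $\sigma=\tau$, case (b) occurs unless $K=1$ and $\tau\ge\gamma$. When $K=1$ and $\tau\ge\gamma$, repeatedly deleting orphans gives the unique optimal repair.*

*Proof.* Part (a) is Proposition 6.

For (b), the definition of $\beta_K$ provides a $K$-Lipschitz $\tau$-covered word with $\mu<\sigma$. Apply Proposition 8 to the path carrying this word, with the covering windows as the subgraphs $H_j$. The resulting instances are layered path graphs.

The first assertion of (c) follows from Theorem 14. If $K=1$ and $\tau\ge\gamma$, Lemma 12 shows that pruning deletes exactly the nodes that have no kept parent. By Proposition 6, the set it keeps has $\lambda_2\ge\beta_1(\tau)=1$ and contains every $\tau$-safe set. ∎

**Remark 16.** The guarantee $\tau/2$ of Proposition 6 depends on the layers being paths. For arbitrary undirected layers satisfying $(\mathrm C_1)$, the conclusion of Theorem 15(b) holds with $\tau=1$ and *every* fixed $\sigma\in(0,1]$.

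To see this, form $H$ from the complete bipartite graph $K_{3,n}$ by attaching a leaf to each of the three nodes of the first class. Put $f=2$ on the leaves, $f=1$ on those three nodes, and $f=0$ on the other $n$ nodes. Each zero, together with the six positive nodes, induces a tree with $\mu=1$: the vector with entries $3,2,1$ at the nodes with $f=0,1,2$ is a positive eigenvector. The constant vector gives $\mu(H,f)\le9/(n+6)$, which is below $\sigma$ for large $n$. Proposition 8 now applies.

## IV. Examples

### A. Competing repairs

The mechanism behind the hardness is already visible in a small square formation. Let the leader $v_1$ be a parent of every node of the path $v_2,\dots,v_6$. Let the third layer be the path $v_7,\dots,v_{11}$, where $v_i$ is the only parent of $v_{i+5}$. Suppose that $v_3$ and $v_5$ fail.

| Further deletions | Words in layer 3 | $\lambda_2$ |
|---|---|---|
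| none | $(1,0,1,0,1)$ | $0.5188$ |
| $v_8$ | $(1)$ and $(1,0,1)$ | $0.5858$ |
| $v_{10}$ | $(1,0,1)$ and $(1)$ | $0.5858$ |
| $v_8,v_{10}$ | three copies of $(1)$ | $1$ |

For $\tau\ge\gamma$ both orphans must go, as in Fact 2. For $\tau=0.55$ either one can stay, but both rely on the middle node $v_9$, and the union of these two safe sets is not safe. The word $(1,0,1,0,1)$ can thus serve as $(H,f)$ in Proposition 8 for $\sigma=\tau=0.55$.

### B. Optimal guarantees

Proposition 10 and Theorem 15 give the following values under $(\mathrm C_1)$. In each column, pruning guarantees connectivity $\beta_1(\tau)$ with at most $\operatorname{opt}_\tau(G)$ deletions. Guaranteeing any larger constant is NP-hard, even with $N^{1-\varepsilon}\operatorname{opt}_\tau(G)$ deletions.

| $k$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| $\tau=\alpha_k$ | $2-\sqrt2\approx0.5858$ | $\frac{3-\sqrt5}2\approx0.3820$ | $0.2679$ | $0.1981$ |
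| $\beta_1(\tau)=\delta_k$ | $\frac{5-\sqrt{17}}2\approx0.4384$ | $2-\sqrt3\approx0.2679$ | $0.1864$ | $0.1392$ |

## V. Conclusions

Under $(\mathrm C_1)$, the rule that every follower must keep a parent gives optimal repairs for all targets from $1$ down to $\gamma\approx0.8746$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule does so at any smaller positive target, or at any target in $(0,1]$ under $(\mathrm C_2)$. In these hard cases, for algebraic targets, pruning guarantees the best connectivity that can be guaranteed efficiently without additional deletions.

Two questions remain open. The first is to evaluate $\beta_1$ on all of $(0,\gamma)$. The second concerns geometry. Our hard instances have bounded from-above degree but unbounded out-degree, and we have not determined the complexity of repair for induced subgraphs of the triangular or square lattice formations.
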